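\documentclass[12pt,reqno]{article}
\usepackage{amsmath, amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\pf}{\noindent {\bf Proof.}\ \ }
\newcommand{\qed}{{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}
\def \R {\mathbb{R}}
\def \E {\mathbb{E}}
\def \NN {\mathcal{N}}
\def \e {\varepsilon}
\def \s {\sigma}
\def \la {\langle}
\def \ra {\rangle}
\def \vc {{\rm vc}}
\def \tr {{\rm tr}\,}
\def \HS {{\rm HS}}
\def \nuc {{\rm nuc}}
\def \F {\widehat{F}}

\begin{document}
\title{Gaussian Approximation and the Combinatorial Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the shattering dimension determines the rate in the
uniform central limit theorem. For $1<p<2$, the empirical process
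of a bounded class can be coupled with its Gaussian limit with
error $O(n^{1/2-1/p})$, uniformly over all distributions, if and
only if the symmetric convex hull of the class has shattering
dimension $O(t^{-p})$. No logarithmic factor is lost. The
Rademacher process is uniformly asymptotically Gaussian if and only
if this dimension is $o(t^{-2})$.

In Banach spaces, the result is an Elton theorem for the central
limit theorem: a Rademacher sum is close to the corresponding
Gaussian sum unless some of its vectors span a copy of $\ell_1$.
\end{abstract}

\section{Introduction}

A sum of $n$ random signs and a sum of $n$ standard Gaussian
variables both have size $\sqrt n$, yet they can be placed on one
probability space at a bounded expected distance. For sums of
vectors the situation depends on the norm. Let $\e=(\e_i)$ be
independent Rademacher variables and $g=(g_i)$ independent standard
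Gaussian variables. A {\em coupling} is any joint law of $\e$ and
$g$. If vectors $(x_i)_{i\in\s}$ in a Banach space satisfy
\begin{equation} \label{l1}
 \Big\|\sum_{i\in\s}a_ix_i\Big\| \ge t\sum_{i\in\s}|a_i|
 \quad\text{for all real $(a_i)$},
\end{equation}
then, since $g_i$ is usually far from $\pm1$, every coupling has
\begin{equation} \label{lower}
 \E\Big\|\sum_{i\in\s}(\e_i-g_i)x_i\Big\| \ge ct|\s|.
\end{equation}
Here and below $c,C$ are positive absolute constants. We show that
this simple obstruction to Gaussian approximation is the only one.

A set $\s\subset\Omega$ is $t$-{\em shattered} by a class $F$ of
functions on $\Omega$ if there is a function $h$ on $\s$ such that,
for every $\s'\subset\s$, some $f\in F$ satisfies $f\le h$ on $\s'$
and $f\ge h+t$ on $\s\setminus\s'$. The largest size of such a set
is the {\em shattering dimension} $\vc(F,t)$. We regard subsets of
$\R^n$ as classes on $\{1,\dots,n\}$. A compact convex symmetric
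set $K$ $t$-shatters $\s$ exactly when its coordinate projection
$P_\s K$ contains $[-t/2,t/2]^\s$.

\begin{theorem} \label{main}
Let $K\subset\R^n$ be compact, convex and symmetric, and let
$0<\alpha\le1/2$. Assume that $t\cdot\vc(K,t)^{1-\alpha}\le\Lambda$
for all $t>0$. Then there is a coupling such that
$$
 \E\sup_{y\in K}\sum_{i=1}^n(\e_i-g_i)y_i
 \le \alpha^{-C}\Lambda\, n^\alpha .
$$
The same holds with $(\e_i)$ replaced by any independent variables
$(\xi_i)$ with mean $0$, variance $1$ and $|\xi_i|\le3$.
\end{theorem}

To compare this with \eqref{lower}, let $F$ be a class bounded by
$1$ and put
$$
 W_n(F)=\sup_{k\le n}\ \sup_{\omega_1,\dots,\omega_k\in\Omega}\
 \inf_{\text{couplings}}
 \E\sup_{f\in F}\Big|\sum_{i=1}^k(\e_i-g_i)f(\omega_i)\Big|.
$$
This quantity is the same for $F$ and for its symmetric convex hull
$\F$. Its combinatorial counterpart is
$$
 D_n(F)=\sup_{t>0}\ t\cdot\min\big(n,\vc(\F,t)\big).
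$$

\begin{corollary} \label{char}
For every class $F$ bounded by $1$ and every $0<\alpha\le1/2$,
\begin{equation} \label{twosided}
 cD_n(F)\le W_n(F)\le\alpha^{-C}\max_{k\le n}\,(n/k)^\alpha D_k(F).
\end{equation}
In particular:
\begin{itemize}
\item[(i)] for $1<p<\infty$, $W_n(F)=O(n^{1-1/p})$ if and only if
 $\vc(\F,t)=O(t^{-p})$;
\item[(ii)] $W_n(F)=o(\sqrt n)$ if and only if $\vc(\F,t)=o(t^{-2})$
 as $t\to0$;
\item[(iii)] with no assumption on $F$,
 $W_n(F)\le CD_n(F)\log^C(en)$.
\end{itemize}
\end{corollary}

The link between the shattering dimension and the central limit
theorem was made quantitative by Talagrand and by Mendelson and
Vershynin \cite{MV}. Rudelson and Vershynin \cite{RV} then showed
that $\int_0^\infty\sqrt{\vc(F,t)}\,dt<\infty$ suffices for the
uniform central limit theorem, while $\vc(F,t)=O(t^{-2})$ is
necessary. These conditions do not meet, and they give no rate.
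Part (ii) is a necessary and sufficient condition for the
Rademacher process to be asymptotically Gaussian. This property is
weaker than the uniform central limit theorem, since the Gaussian
processes are not required to stay bounded.

Our second result gives the rate in the uniform central limit
theorem itself. Let $X_1,X_2,\dots$ be independent with law $P$,
let $\nu_n(f)=n^{-1/2}\sum_{i\le n}(f(X_i)-\E f(X_i))$, and let
$G_P$ be the centered Gaussian process with the same covariance. Put
$$
 \Delta_n(F)=\sup_P\ \inf\ \E\sup_{f\in F}|\nu_n(f)-G_P(f)|,
$$
where the infimum is over all couplings of the two processes.

\begin{theorem} \label{emp}
Let $F$ be a countable class of measurable functions bounded by
$1$, and let $1<p<2$. Then
$$
 \Delta_n(F)=O(n^{1/2-1/p})
 \quad\text{if and only if}\quad \vc(\F,t)=O(t^{-p}).
$$
More precisely, if $\Lambda\ge1$ and $\vc(\F,t)\le(\Lambda/t)^p$
for all $t$, then $\Delta_n(F)\le C_p\Lambda n^{1/2-1/p}$. If
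$2\le k\le\min(n,\vc(\F,t))$, then $\Delta_n(F)\ge ctk/\sqrt n$.
\end{theorem}

Earlier rates come from two methods. The first is the dyadic
construction of Koml\'os, Major and Tusn\'ady \cite{KMT}, developed
by Massart \cite{Ma}, Rio \cite{Ri}, Koltchinskii \cite{Ko}, and
Cattaneo and Yu \cite{CY}. It requires the class to be well
approximated by a Haar system adapted to $P$. For example, Rio
obtained $n^{-1/(2d)}\sqrt{\log n}$ for Vapnik--Chervonenkis classes
of bounded variation under the uniform law on $[0,1]^d$. Beck
\cite{Be} had shown that this power is sharp, and our lower bounds
are simple instances of his idea that discrepancy obstructs
Gaussian approximation.

The second method couples the processes on a finite net
(\cite{DP}, \cite{BM}, \cite{CMU}). It applies to every $P$, but
for classes with bracketing entropy of order $t^{-p}$ it gives in
\cite{BM} only a negative power of $\log n$. For the Euclidean
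norm, nearly optimal couplings are due to Zhai \cite{Z} and to
Eldan, Mikulincer and Zhai \cite{EMZ}. We know of no earlier
characterization of the rate for arbitrary classes or norms.

The dual form of Theorem \ref{main} resembles Elton's Theorem
\cite{E}. In the version proved in \cite{MV}, vectors in the unit
ball with $\E\|\sum\e_ix_i\|\ge\delta n$ have a subset satisfying
\eqref{l1} with $t$ at least $\delta(n/|\s|)^{1/2}$, up to a
logarithm. If it is the distance to the Gaussian sum that is large,
the exponent $1/2$ almost doubles.

\begin{corollary} \label{elton}
Let $x_1,\dots,x_n$ be vectors in a real Banach space such that
$\E\|\sum(\e_i-g_i)x_i\|\ge\delta n$ for every coupling. Then for
every $0<\alpha\le1/2$ there is a nonempty set $\s$ satisfying
\eqref{l1} with $t=\alpha^C\delta\,(n/|\s|)^{1-\alpha}$.
\end{corollary}

We prove Theorem \ref{main} in Section \ref{s:proof}. The other
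results and some examples are in Section \ref{s:app}. We close the
introduction with an outline of the proof.

By duality and Stein's method, it suffices to bound
$\tr(B\,\E\nabla^2\phi(Z))$ over all functions $\phi$ with gradient
in $K$. Here $Z$ is Gaussian and $B$ is a diagonal matrix of random
signs. Let $Z$ be the endpoint of a Brownian motion. The
conditional expectations of $\nabla\phi(Z)$ then form a martingale
in $K$, a point of view familiar from Eldan's work \cite{El}. The
diffusion matrix $H$ of this martingale is {\em symmetric}, and its
mean is the Hessian we want.

A martingale confined to a convex set can move fast only in a few
directions, which we call tangent. We apply this observation to
$K$ after removing a linear part, and to images of $K$ twisted by
$B$. Together with the symmetry of $H$, this bounds each dyadic
block of the spectrum of $H$ by roughly the right amount. Summing
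over the blocks would still cost a logarithm. To remove it we show
that the tangent directions of $K$ and those of its twisted images
are nearly orthogonal. This step needs entropy in the supremum
norm, which is supplied by the shattering dimension.

\section{The Proof of Theorem \ref{main}} \label{s:proof}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$,
$\|\cdot\|_\HS$, $\|\cdot\|_\nuc$ for the operator,
Hilbert--Schmidt and nuclear norms of a matrix. A {\em dyadic}
number is one of $1,2,4,\dots$, and $\ell(u)=\log(e+u)$. Throughout,
$Z$ is a standard Gaussian vector in $\R^n$. For a bounded set $S$
and $r>0$ put
$$
 w(S)=\E\sup_{z\in S}\la Z,z\ra,\qquad
 w_r(S)=\E\sup_{z\in S}\big(\la Z,z\ra-|z|^2/r\big).
$$
The second quantity is the offset complexity of \cite{LRS}. The
width $w$ is translation invariant and subadditive, and
$w(AS)\le\|A\|w(S)$. For this, and for symmetrization, the
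contraction principle and Kahane's inequality, see \cite{LT}.

We begin with two facts about Gaussian vectors.

\begin{lemma} \label{union}
If $S$ is a union of at most $e^k$ sets, each of width at most $w$,
then $w_r(S)\le w+rk/2$.
\end{lemma}

\pf Vitale's inequality \cite{Vi} states that for every bounded $S'$,
$$
 \E\exp\sup_{z\in S'}\big(\la Z,z\ra-|z|^2/2\big)\le e^{w(S')}.
$$
Apply it to each piece multiplied by $2/r$, and add. By Jensen's
inequality, $\exp(2w_r(S)/r)\le e^ke^{2w/r}$. \qed

For a square integrable function $\zeta:\R^n\to\R^n$, let
$J(\zeta)=\E\,\zeta(Z)Z^T$ and $\|\zeta\|_2^2=\E|\zeta(Z)|^2$. The
next lemma uses the device behind Pisier's bound on the
$K$-convexity constant (\cite{Pi}, Chapter 2).

\begin{lemma} \label{bern}
Assume that $|\E\la\zeta(Z),\zeta'(Z')\ra|\le b$ for every coupling
of two standard Gaussian vectors $Z,Z'$. Then for every integer
$d\ge1$,
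$$
 \|J(\zeta)^TJ(\zeta')\|_\nuc
 \le2d\big(b+2^{-d}\|\zeta\|_2\|\zeta'\|_2\big).
$$
\end{lemma}

\pf Fix an orthogonal matrix $O$ and take
$Z'=\rho OZ+\sqrt{1-\rho^2}Z''$, with $Z''$ an independent copy of
$Z$. Expansion in Hermite polynomials gives
$\E\la\zeta(Z),\zeta'(Z')\ra=\sum_mc_m\rho^m$, where
$|c_m|\le\|\zeta\|_2\|\zeta'\|_2$ and
$c_1=\tr(J(\zeta)^TJ(\zeta')O)$. On $[-\frac12,\frac12]$ the partial
sum of degree $d$ is bounded by $b+2^{-d}\|\zeta\|_2\|\zeta'\|_2$.
By Bernstein's inequality for polynomials, $|c_1|$ is at most $2d$
times this bound. Now maximize over $O$. \qed

\subsection*{Martingales in a convex set}

Let $L\subset\R^n$ be compact, convex and symmetric.

\begin{definition}
A symmetric matrix $0\le Q\le I$ is {\em $r$-tangent} to $L$ if
$rQ=J(\zeta)$ for some function $\zeta$ with values in $3L$ and
$\|\zeta\|_2^2\le r^2\tr Q$.
\end{definition}

For such $Q$ we have
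$r\,\tr Q=\E\la Z,\zeta\ra\le w_{2r}(3L)+\frac r2\tr Q$. Hence
\begin{equation} \label{trace}
 \|\zeta\|_2^2\le r^2\tr Q\le2r\,w_{2r}(3L).
\end{equation}

\begin{lemma} \label{mart}
Let $(Y_\tau)_{0\le\tau\le1}$ be a martingale with values in $L$
and $dY_\tau=G_\tau\,dZ_\tau$, where $(Z_\tau)$ is a Brownian motion
in $\R^n$. For every $r>0$ there are random matrices $Q_\tau$,
$r$-tangent to $L$, such that
$$
 \E\int_0^1\|(I-Q_\tau)G_\tau\|_\HS^2\,d\tau\le2r\,w_{2r}(3L).
$$
\end{lemma}

\pf We use the conjugate of a randomly perturbed maximum, a type of
potential known from online learning \cite{ALST}. Working in the
span of $L$, and extending matrices by zero, we may assume that $L$
has nonempty interior. Let $\pi$ be the nearest point map onto
$2L$, and put
$$
 V(\theta)=\E\max_{z\in2L}\big(\la z,\theta+rZ\ra-|z|^2/2\big).
$$
This function is smooth and $\nabla V(\theta)=\E\,\pi(\theta+rZ)$.
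The map $\pi$ is the gradient of a convex function, is
$1$-Lipschitz, and is the identity on $2L$. Thus
$0<\nabla^2V\le I$. If $y$ is interior to $2L$, then
$V(\theta)-\la\theta,y\ra$ tends to infinity with $|\theta|$. So
$\nabla V(\theta)=y$ has a unique solution $\theta=\theta(y)$, which
is smooth in $y$. Put
$$
 \zeta=\pi(\theta+rZ)-y,\qquad Q(y)=\nabla^2V(\theta).
$$
Then $\E\zeta=0$, and $J(\zeta)=rQ(y)$ by Gaussian integration by
parts. The nearest point property gives
$|\zeta|^2\le\la\zeta,\theta+rZ-y\ra$, whence
\begin{equation} \label{firm}
 \E|\zeta|^2\le r\,\E\la\zeta,Z\ra=r^2\tr Q(y).
\end{equation}
So $Q(y)$ is $r$-tangent to $L$ whenever $y\in L$.

Now consider
$$
 U(y)=\la\theta,y\ra-V(\theta)-|y|^2/2
     =\E|\zeta|^2/2-r\,\E\la\zeta,Z\ra .
$$
The second expression and \eqref{firm} show that
$-r\,w_{2r}(3L)\le U\le0$ on $L$. The first shows that
$U(y)+|y|^2/2$ is the Legendre transform of $V$, so
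$\nabla^2U=Q^{-1}-I\ge(I-Q)^2$. By It\^o's formula,
$$
 \frac12\,\E\int_0^1\tr\big(G_\tau^T\nabla^2U(Y_\tau)G_\tau\big)d\tau
 =\E U(Y_1)-\E U(Y_0)\le r\,w_{2r}(3L).
$$
Take $Q_\tau=Q(Y_\tau)$. \qed

\subsection*{Removing a linear part}

Call $\phi:\R^n\to\R$ {\em admissible} if it is smooth, its
derivatives of positive order are bounded, and $\nabla\phi\in K$
everywhere. Define a seminorm on $\R^n$ by
$$
 \Gamma_K(b)=\sup_{\phi\ \text{admissible}}\
 \sum_{i=1}^nb_i\,\E\,\partial_i^2\phi(Z).
$$
The following proposition is the core of the proof.

\begin{proposition} \label{core}
Let $K\subset\R^n$ be compact, convex and symmetric, and let
$0<\beta\le1/4$. Assume that for every $x\ge1$,
\begin{equation} \label{H}
\begin{gathered}
 \text{$K$ can be partitioned into at most $e^{n/x}$ Borel sets}\\
 \text{of $\ell_\infty$-diameter at most $x^{1-\beta}$.}
\end{gathered}
\end{equation}
Then there is a set $\s$ with $|\s|\ge n/2$ and
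$\E\,\Gamma_K(P_\s\e)\le\beta^{-C}n$.
\end{proposition}

Until this is proved we assume \eqref{H}, and $a\lesssim b$ means
$a\le\beta^{-C}b$. Put $K_u=K\cap[-u,u]^n$. Each piece in \eqref{H}
lies in a translate of $2K_{x^{1-\beta}}\subset2K_x$.

We first record a chaining decomposition. Let $x=2^q$ and
$t=x^{1-\beta}$. Every $y\in K_t$ can be written as
\begin{equation} \label{chain}
\begin{gathered}
 y=\sum_{l=0}^{q+1}y_l,\qquad y_l\in{\rm conv}\,\NN_l,\\
 \log|\NN_l|\le C2^ln/x,\qquad
 \max_{y'\in\NN_l}\|y'\|_\infty\le C2^{-3l/4}t,
\end{gathered}
\end{equation}
where the finite sets $\NN_l$ do not depend on $y$. Indeed, for
$0\le l\le q$ apply \eqref{H} with $2^{-l}x$, and choose a point of
$K_t$ in each piece that meets $K_t$. Let $y_0$ be the first
representative of $y$, and $y_1,\dots,y_q$ the differences of
successive representatives. The remainder lies in
${\rm conv}\{-1,1\}^n$. The usual bound for a maximum of Gaussian
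variables now gives
\begin{equation} \label{local}
 w(K_{x^{1-\beta}})\le Cnx^{1/2-\beta}.
\end{equation}

\begin{lemma} \label{linear}
There are orthogonal projections $I=\Pi_0\ge\Pi_1\ge\cdots$ with
${\rm rank}\,\Pi_j\le C2^{-j}n$ such that $M_j=I-\Pi_j$ satisfies
$$
 w(M_jK_u)\le Cn\,2^{j(1/2-\beta)}\ell(u)\quad\text{for all $u\ge1$}.
$$
\end{lemma}

\pf Fix $j\ge1$, and let $x=2^j$ and $r=x^{3/2-\beta}$. By
\eqref{H}, \eqref{local} and Lemma \ref{union},
$w_{2r}(K)\le b:=Cnx^{1/2-\beta}$. Let $\pi$ be the point of $K$
nearest to $rZ$, and let $\zeta=Z-\pi/r$. Then $|\zeta|\le|Z|$ and
$$
 0\le\max_{y\in K}\la\zeta,y\ra=\la\zeta,\pi\ra
  =\la Z,\pi\ra-|\pi|^2/r .
$$
Therefore $\E\max_{y\in K}\la\zeta,y\ra\le b$. The same display
gives $\la Z,\pi\ra\le2(\la Z,\pi\ra-|\pi|^2/(2r))$, so
$\E\la Z,\pi\ra\le2b$. The matrix $R_j=J(\pi)/r$ is the mean
derivative of the nearest point map. Thus $0\le R_j\le I$ and
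$\tr R_j\le2b/r\le Cn/x$.

Let $\zeta'(Z)$ maximize $\la(I-R_j)Z,y\ra$ over $y\in K_u$. Since
$J(\zeta)=I-R_j$ and $\|\zeta\|_2\|\zeta'\|_2\le un$, Lemma
\ref{bern} with $d=\lceil\log_22u\rceil$ gives
$$
 w((I-R_j)K_u)=\tr\big(J(\zeta)^TJ(\zeta')\big)\le Cb\,\ell(u).
$$
Let $\Pi_j$ project onto the span of all eigenvectors of the
matrices $R_l$, $l\ge j$, whose eigenvalues exceed $1/2$. Its rank
is at most $2\sum_{l\ge j}\tr R_l\le C2^{-j}n$. Finally
$|M_jy|\le2|(I-R_j)y|$ for all $y$, so
$w(M_jK_u)\le2w((I-R_j)K_u)$. \qed

Note that $\Pi_j=0$ for large $j$. We combine the projections into
one matrix,
$$
 T=\sum_{j\ge0}t_j(\Pi_j-\Pi_{j+1}),\qquad t_j=2^{j(1-\beta)/2}.
$$
It is symmetric, and
\begin{equation} \label{T}
 T\ge I,\qquad\|\Pi_jT^{-1}\|\le1/t_j,\qquad\|M_jT\|\le t_j .
\end{equation}
Since $\tr T^2\le Cn/\beta$, there is a set $\s$ with $|\s|\ge n/2$
such that $|Te_i|^2\le C/\beta$ for $i\in\s$. This is the set
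promised in Proposition \ref{core}.

\subsection*{Choosing the signs}

Let $B$ be the diagonal matrix with diagonal $P_\s\e$, and put
$$
 A_0=T^{-1},\qquad A_j=TBM_j\quad(j\ge1),\qquad
 m_j=n\,2^{j(1/2-3\beta/4)} .
$$
By the inequalities of Kahane and Paley--Zygmund, a seminorm of
$\e$ is at least half its mean with probability at least some
absolute constant $c_0>0$.

\begin{lemma} \label{signs}
With probability greater than $1-c_0$, the following hold for all
$j\ge0$ and all dyadic $r\le x$:
\begin{itemize}
\item[(a)] $w_{2r}(3A_jK)\lesssim(j+1)^{-2}m_j\,\ell^C(r)$;
\item[(b)] $|\la y,Bz\ra|\lesssim
 x^{1-\beta}\big(|z|^2/r+m_j\,\ell^C(x)\big)$ for all
 $y\in K_{x^{1-\beta}}$ and $z\in3P_\s M_jK$.
\end{itemize}
\end{lemma}

\pf Write $\bar m_j=n2^{j(1/2-\beta)}$, so that
$n\le\bar m_j\lesssim(j+1)^{-4}m_j$. We first bound expectations.

For (a), \eqref{H} and Lemma \ref{union} give
$w_{2r}(3A_jK)\le6w(A_jK_r)+n$. Since
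$A_0=\sum_jt_j^{-1}(M_{j+1}-M_j)$, Lemma \ref{linear} gives
$w(A_0K_r)\lesssim n\,\ell(r)$. For $j\ge1$,
$$
 w(A_jK_r)=\E_Z\sup_{y\in K_r}\sum_{i\in\s}\e_i(TZ)_i(M_jy)_i .
$$
The variables $(TZ)_i$, $i\in\s$, are Gaussian with variance at
most $C/\beta$. Split them according to whether their absolute
value exceeds $C'\sqrt{\ell(r)/\beta}$, where $C'$ is a large
constant. The large ones form a vector of expected length
$\lesssim\sqrt n/r$. As $|M_jy|\le r\sqrt n$, they contribute
$\lesssim n$. To the small ones apply the contraction principle,
conditionally on $Z$, and then replace the signs by Gaussian
variables. This gives
$$
 \E_\e\,w(A_jK_r)\lesssim\sqrt{\ell(r)}\,w(M_jK_r)+n
 \lesssim\bar m_j\,\ell^2(r).
$$

For (b), put $t=x^{1-\beta}$ and let $S$ be the supremum of
$\la y,Bz\ra-t|z|^2/r$ over the indicated $y$ and $z$. Decompose
$y$ as in \eqref{chain}, divide the penalty among the terms, and
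replace the signs by Gaussian variables using Jensen's inequality.
Writing $yz$ for the coordinatewise product, we get
$$
 \E S\le C\sum_l\E\sup_{y\in\NN_l,\ z}
 \big(\la Z,yz\ra-c2^{-l/4}t|z|^2/r\big).
$$
In the $l$-th term the penalty is at least $|yz|^2/r_l$, where
$r_l=C2^{-5l/4}tr$. By \eqref{H}, the products $yz$ lie in a union
of at most $\exp(C2^ln/x)$ sets of width at most
$C2^{-3l/4}t\,w(M_jK_x)$. By Lemma \ref{union} and because
$r\le x$,
$$
 \E S\le Ct\sum_l\big(2^{-3l/4}w(M_jK_x)+2^{-l/4}n\big)
 \le Ct\,\bar m_j\,\ell(x).
$$

All the random variables just estimated are nonnegative. By
Markov's inequality and the union bound, with probability greater
than $1-c_0$ none exceeds its bound by more than a factor
$C(j+1)^2\ell^2(r)$ in (a), or $C(j+1)^2\ell^3(x)$ in (b). The
symmetry of $K_t$ gives the absolute value in (b). \qed

\subsection*{Estimating the trace}

Fix signs for which Lemma \ref{signs} holds. Let $\kappa_{j,r}$ be
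the upper bound in (a) multiplied by $2r(j+1)^2\ell^2(r)$. Thus
$\kappa_{j,r}\lesssim r\,m_j\,\ell^C(r)$. The next lemma is
deterministic.

\begin{lemma} \label{det}
Let $H$ be a symmetric matrix. Assume that for every $j\ge0$ and
every dyadic $r$ there is a matrix $Q_{j,r}$, $r$-tangent to
$A_jK$, with
\begin{equation} \label{normal}
 \|(I-Q_{j,r})A_jH\|_\HS^2\le\kappa_{j,r}.
\end{equation}
Then $|\tr BH|\lesssim n$.
\end{lemma}

\pf Let $N(A,r)$ be the number of singular values of $A$ larger
than $r$. By \eqref{trace}, at most $2\kappa_{j,r}/r^2$ eigenvalues
of $Q_{j,r}$ exceed $1/2$. After projecting out their eigenvectors,
$A_jH$ has squared Hilbert--Schmidt norm at most $4\kappa_{j,r}$.
Hence
\begin{equation} \label{count}
 N(A_jH,r)\lesssim m_j\,\ell^C(r)/r .
\end{equation}
This extends to all $r\ge1$ by monotonicity, and is trivial for
$r<1$.

The eigenvalues of $H$ in $[-1,1]$ contribute at most $n$ to
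$|\tr BH|$. For dyadic $\lambda\ge2$, let $E_\lambda$ be the
spectral projection for the eigenvalues with modulus in
$(\lambda/2,\lambda]$, and let $H_\lambda=HE_\lambda$. This matrix
is symmetric. Fix $\lambda$, write $a\preceq b$ for
$a\lesssim b\,\ell^C(\lambda)$, and put
$$
 j=\big\lfloor\tfrac{\beta}{36}\log_2\lambda\big\rfloor,
 \qquad h=2^j .
$$
We will show that
\begin{equation} \label{block}
 |\tr BH_\lambda|\preceq n\,h^{-\beta/4}.
\end{equation}
Since $\sum_ii^C2^{-i\beta^2/144}\lesssim1$, this proves the lemma.

\medskip
{\em Step 1: using the symmetry.} The trace of $XH_\lambda$ does
not change when $X$ is transposed. Applying this to $B\Pi_j$, and
then to the telescoping sum of the matrices
$\Pi_lB\Pi_l-\Pi_{l+1}B\Pi_{l+1}$, we obtain
\begin{align*}
 \tr BH_\lambda={}&\tr BM_jH_\lambda+\tr\Pi_jBM_jH_\lambda\\
 &+\sum_{l\ge j}\tr(\Pi_l+\Pi_{l+1})B(M_{l+1}-M_l)H_\lambda .
\end{align*}
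Apart from the first term, the right side consists of traces of
matrices $X=\Pi_aBM_bH_\lambda$ with $a,b\in\{l,l+1\}$ and
$l\ge j$. If $b=0$ then $X=0$. Otherwise
$X=(\Pi_aT^{-1})(A_bH)E_\lambda$ and $\|X\|\le\lambda$. By
\eqref{T}, \eqref{count} and the trivial bound $N\le n$,
$$
 \|X\|_\nuc=\int_0^\lambda N(X,r)\,dr
 \le\frac1{t_l}\int_0^{t_l\lambda}N(A_bH,r)\,dr
 \lesssim n\,2^{-l\beta/4}\ell^C(2^l\lambda).
$$
The sum of these bounds is $\preceq nh^{-\beta/4}$. It remains to
estimate the trace of
$$
 D=BM_jH_\lambda=T^{-1}A_jHE_\lambda,
$$
where we may assume $j\ge1$, since $M_0=0$.

\medskip
{\em Step 2: small singular values.} Choose $l$ with
$\lambda^{2/3}\le2^l<2\lambda^{2/3}$. From
$H=\Pi_lH+(M_lT)(A_0H)$, \eqref{T} and \eqref{count},
$$
 {\rm rank}\,D\le N(H,\lambda/2)
 \le C2^{-l}n+N(A_0H,2^{-l/2-1}\lambda)\preceq n\lambda^{-2/3}.
$$
So the singular values of $D$ not exceeding $2\sqrt\lambda$ have
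sum $\preceq n\lambda^{-1/6}$, which is within \eqref{block}.

Group the others into intervals $(s,2s]$, with $s$ dyadic and
$\sqrt\lambda\le s\le\lambda$. Fix $s$, and let $U\Sigma V^T$ be the
corresponding part of the singular value decomposition of $D$. Put
$k=m_j/s$. By \eqref{count}, $U$ and $V$ have $\preceq k$
orthonormal columns. We claim that
\begin{equation} \label{angle}
 \|V^TU\|_\nuc\preceq k/h .
\end{equation}
This gives $|\tr U\Sigma V^T|\preceq m_j/h\le nh^{-1/2}$. There are
at most $C\ell(\lambda)$ values of $s$, so \eqref{block} follows.

\medskip
{\em Step 3: passing to tangent matrices.} Write
$V^TU=\tilde V^T\tilde U$ with $\tilde V=T^{-1}V$ and
$\tilde U=TU$. Since $U=DV\Sigma^{-1}$, $V=D^TU\Sigma^{-1}$ and $H$
is symmetric,
$$
 \tilde U=A_jH\cdot(E_\lambda V\Sigma^{-1}),\qquad
 \tilde V=A_0H\cdot(E_\lambda M_jBU\Sigma^{-1}).
$$
Both matrices in parentheses have norm at most $1/s$. By
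\eqref{count}, $N(\tilde U,h)\preceq k/h$. Let $P$ be the projection
that removes the right singular vectors of $\tilde U$ with singular
values larger than $h$. Then
$$
 \|V^TU(I-P)\|_\nuc\preceq k/h,\qquad\|\tilde UP\|\le h,
 \qquad\|\tilde V\|\le1 .
$$
The number $r=s/h^4$ is dyadic. Put $Q=Q_{0,r}$ and $Q'=Q_{j,r}$.
By \eqref{normal},
$$
 \|(I-Q)\tilde V\|_\HS^2+\|(I-Q')\tilde U\|_\HS^2
 \preceq rm_j/s^2=k/h^4 .
$$
Insert $I=(I-Q)+Q(I-Q')+QQ'$ between $\tilde V^T$ and $\tilde UP$.
Bounding the first two terms by products of Hilbert--Schmidt norms,
we get
$$
 \|V^TU\|_\nuc\preceq k/h+h\,\|QQ'\|_\nuc .
$$
So \eqref{angle} reduces to the bound $\|QQ'\|_\nuc\preceq k/h^2$.

\medskip
{\em Step 4: the tangent matrices are nearly orthogonal.} We have
$rQ=J(\zeta)$ and $rQ'=J(\zeta')$, where $\zeta$ takes values in
$3T^{-1}K$ and $\zeta'$ in $3A_jK$. By \eqref{trace},
$\|\zeta\|_2^2\preceq rm_j$ and $\|\zeta'\|_2^2\preceq rm_j$. Apply
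\eqref{H} with $x=sh^8$. Let $\zeta_0$ be the conditional
expectation of $\zeta$ given the piece that contains $T\zeta/3$,
and let $\zeta_1=\zeta-\zeta_0$. Neither has $L_2$ norm larger than
that of $\zeta$.

The function $\zeta_0$ takes at most $e^{n/x}$ values. For every
orthogonal $O$ and every $a>0$, Lemma \ref{union} gives
$\E\la OZ,\zeta_0\ra\le\|\zeta_0\|_2^2/a+an/(2x)$. Optimizing in
$a$ and $O$, and using $n\le m_j$,
\begin{equation} \label{z0}
 r^{-1}\|J(\zeta_0)\|_\nuc
 \preceq\sqrt{\frac{m_jn}{rx}}\le\frac k{h^2}.
\end{equation}

The function $T\zeta_1$ takes values in $6K_{x^{1-\beta}}$. Also
$T^{-1}\zeta'=Bz$, where $z\in3P_\s M_jK$ and $|z|\le|\zeta'|$.
Since $\la\zeta_1,\zeta'\ra=\la T\zeta_1,Bz\ra$, Lemma
\ref{signs}(b) shows that for every coupling of $Z$ and $Z'$,
$$
 |\E\la\zeta_1(Z),\zeta'(Z')\ra|\preceq x^{1-\beta}m_j .
$$
By Lemma \ref{bern} with $d=\log_22r$,
\begin{equation} \label{z1}
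 r^{-2}\|J(\zeta_1)^TJ(\zeta')\|_\nuc
 \preceq\frac{x^{1-\beta}m_j}{r^2}\le kh^{16}s^{-\beta}
 \le\frac k{h^2},
\end{equation}
because $s^\beta\ge\lambda^{\beta/2}\ge h^{18}$. Finally,
$$
 QQ'=Q^TQ'=r^{-1}J(\zeta_0)^TQ'+r^{-2}J(\zeta_1)^TJ(\zeta'),
$$
and $\|Q'\|\le1$. So \eqref{z0} and \eqref{z1} complete the proof.
\qed

\noindent{\bf Proof of Proposition \ref{core}.}\ \ Keep the signs
fixed and let $\phi$ be admissible. For a Brownian motion
$(Z_\tau)$ put
$$
 Y_\tau=\E\big(\nabla\phi(Z_1)\,|\,Z_\tau\big),\qquad
 H_\tau=\E\big(\nabla^2\phi(Z_1)\,|\,Z_\tau\big).
$$
Then $Y_\tau\in K$, $dY_\tau=H_\tau\,dZ_\tau$, and $H_\tau$ is
symmetric. Apply Lemma \ref{mart} to the martingale $A_jY_\tau$ in
$A_jK$, for all $j$ and all dyadic $r$. With the resulting tangent
matrices define
$$
 \Theta_\tau=1+\sum_{j,r}\kappa_{j,r}^{-1}
 \|(I-Q_{j,r,\tau})A_jH_\tau\|_\HS^2 .
$$
Then $\E\int_0^1\Theta_\tau\,d\tau
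\le1+\sum_{j,r}(j+1)^{-2}\ell^{-2}(r)\le C$. The matrix
$H_\tau/\sqrt{\Theta_\tau}$ satisfies \eqref{normal}, so by Lemma
\ref{det}
$$
 \tr\big(B\,\E\nabla^2\phi(Z)\big)=\E\int_0^1\tr BH_\tau\,d\tau
 \lesssim n\,\E\int_0^1\sqrt{\Theta_\tau}\,d\tau\lesssim n .
$$
Thus $\Gamma_K(P_\s\e)\lesssim n$ with probability greater than
$1-c_0$. By the choice of $c_0$, its mean is also $\lesssim n$.
\qed

\subsection*{From Hessians to couplings}

The shattering dimension enters through a theorem of Rudelson and
Vershynin (\cite{RV}, inequality (1.4)), proved by developing the
separating trees of \cite{MV}. We need only this special case. A
class $F\subset[-1,1]^k$ can be partitioned into at most
\begin{equation} \label{RV}
 \exp\big(Cv\log^2(8k/v)\big),\qquad v=\vc(F,c),
\end{equation}
sets of $\ell_\infty$-diameter at most $1/2$. One set suffices if
$v=0$.

\medskip
\noindent{\bf Proof of Theorem \ref{main}.}\ \ Put $\beta=\alpha/2$
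and $p=1/(1-\alpha)$. We first show that
\begin{equation} \label{allsets}
 \E\,\Gamma_K(P_\s\e)\lesssim\Lambda|\s|^\alpha
 \quad\text{for every $\s\subset\{1,\dots,n\}$}.
\end{equation}
Let $k=|\s|$ and $K'=\Lambda^{-1}k^{1-\alpha}P_\s K$, so that
$\vc(K',t)\le kt^{-p}$. A subset of $K'$ of diameter at most $2t$
lies in a translate of $2(K'\cap[-t,t]^\s)$. By \eqref{RV} it splits
into at most $\exp(Ckt^{-p}\ell^2(t))$ sets of diameter at most
$t$, provided $t\ge C$. Iterate this over the scales
$\dots,4t,2t,t$. The exponents have a geometrically convergent sum,
so a bound of the same form holds for partitioning all of $K'$.

Now $p(1-\beta)\ge1+\beta$. Taking $t=C_1\alpha^{-2}x^{1-\beta}$
with $C_1$ large, we see that $C_1^{-1}\alpha^2K'$ satisfies
\eqref{H} in $\R^\s$. An admissible function for $K$, averaged over
the coordinates outside $\s$, is admissible for $P_\s K$. So
Proposition \ref{core} yields $\s'\subset\s$ with $|\s'|\ge k/2$
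and $\E\,\Gamma_K(P_{\s'}\e)\lesssim\Lambda k^\alpha$. Repeat with
$\s\setminus\s'$ and sum the geometric series to get
\eqref{allsets}.

For random vectors $X,X'$, let $d(X,X')$ be the least value of
$\E\sup_{y\in K}\la X-X',y\ra$ over their couplings. By
Kantorovich--Rubinstein duality and mollification,
$$
 d(X,X')=\sup_{\phi\ \text{admissible}}\big(\E\phi(X)-\E\phi(X')\big).
$$
We use interpolation with Stein kernels, as in \cite{Ch} and
\cite{LNP}. A discrete variable has no such kernel, so we first mix
it with a Gaussian. Let $X_i=\delta_ig_i+(1-\delta_i)\xi_i$, where
$\delta_i$ is uniform on $\{0,1\}$ and all variables are
independent. The function $\psi_i(u)=\E\,\xi_i1_{\{\xi_i>u\}}$ takes
values in $[0,1]$, vanishes outside $[-3,3]$, and satisfies
$\E\,\xi_if(\xi_i)=\int\psi_if'$. With $\gamma$ the standard normal
density, put $\eta_i=\delta_i(1+\psi_i(g_i)/\gamma(g_i))$. Then
$$
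 \E X_if(X_i)=\E\,\eta_if'(X_i),\qquad\E\eta_i=1,\qquad
 0\le\eta_i\le C .
$$

Fix $\s$, and let $X_\tau=P_\s(\sqrt{1-\tau}\,X+\sqrt\tau\,Z)$ with
$Z$ independent of the other variables. For admissible $\phi$,
$$
 \frac d{d\tau}\E\phi(X_\tau)
 =\frac12\,\E\sum_{i\in\s}(1-\eta_i)\,\partial_i^2\phi(X_\tau).
$$
For fixed $a$, the function $z\mapsto\phi(a+\sqrt\tau z)/\sqrt\tau$
on $\R^\s$ is admissible for $P_\s K$. Conditioning on $(X,\eta)$,
we find that the derivative is at most
$\E\,\Gamma_{P_\s K}((1-\eta_i)_{i\in\s})/(2\sqrt\tau)$ in absolute
value. Use symmetrization, the contraction principle, and
\eqref{allsets} for the body $P_\s K$. Integrating in $\tau$ gives
\begin{equation} \label{half}
 d(P_\s X,P_\s g)\lesssim\Lambda|\s|^\alpha .
\end{equation}

Finally, obtain $X^{(l)}$ from $\xi$ by replacing each coordinate
by a Gaussian one, independently with probability $2^{-l}$. Thus
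$X^{(0)}=g$ and $d(X^{(l)},\xi)\to0$. Let $\s$ be a random set that
contains each index independently with probability $2^{-l}$. Given
$\s$, we can realize both $X^{(l)}$ and $X^{(l+1)}$ as $\xi$
outside $\s$, and as $g$ and $X$ respectively on $\s$. By
\eqref{half},
$$
 d(X^{(l)},X^{(l+1)})\lesssim\Lambda\,\E|\s|^\alpha
 \le\Lambda(2^{-l}n)^\alpha .
$$
Summing over $l$ gives $d(\xi,g)\lesssim\Lambda n^\alpha$. \qed

\section{Applications: Limit Theorems and Discrepancy} \label{s:app}

Given $x_1,\dots,x_n$ in a Banach space, let $K$ be the set of
vectors $(f(x_i))_{i\le n}$, where $f$ runs over the dual unit
ball. Then $\sup_{y\in K}\la a,y\ra=\|\sum a_ix_i\|$, and by duality
$K$ $2t$-shatters $\s$ exactly when \eqref{l1} holds.

\medskip
\noindent{\bf Proof of Corollary \ref{elton}.}\ \ By Theorem
\ref{main}, some $t$ satisfies
$t\cdot\vc(K,t)^{1-\alpha}\ge\alpha^C\delta n^{1-\alpha}$. Take for
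$\s$ a largest $t$-shattered set. \qed

\noindent{\bf Proof of Corollary \ref{char}.}\ \ The lower bound in
\eqref{twosided} is \eqref{lower}. For the upper bound, let $K$ be
the closure of the set of value vectors of $\F$ at the given
points. Then $\vc(K,t)\le\min(n,\v c(t'))$ for all $t'<t$, where
$\v c(t')$ stands for $\vc(\F,t')$. Hence
$t\cdot\vc(K,t)^{1-\alpha}\le\max_{k\le n}k^{-\alpha}D_k(F)$, and
Theorem \ref{main} applies.

By the definition of $D_k$, the condition $\vc(\F,t)=O(t^{-p})$ is
equivalent to $D_k=O(k^{1-1/p})$, and $\vc(\F,t)=o(t^{-2})$ is
equivalent to $D_k=o(\sqrt k)$. Now use \eqref{twosided} with
$\alpha=\min(1/2,1-1/p)$ for (i), $\alpha=1/4$ for (ii), and
$\alpha=1/(2+\log n)$ for (iii). \qed

\noindent{\bf Proof of Theorem \ref{emp}.}\ \ Suppose that $\F$
$t$-shatters a set $\s$ of size $k$, where $2\le k\le n$, and let
$P$ be uniform on $\s$. Then $\sqrt n(\nu_n-G_P)$ is a signed
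measure on $\s$. Each of its atoms is an integer minus a Gaussian
variable of variance at least $1/2$, so it has expected absolute
value at least $c$. By shattering, $\Delta_n(F)\ge ctk/\sqrt n$.
Taking $n=k$ proves the ``only if'' part.

For the upper bound put $\alpha=1-1/p<1/2$. We may assume that $F$
is finite. Indeed, the couplings of two laws on $\R^F$ form a
weakly compact set, so a bound valid for all finite subclasses
passes to $F$.

We may also assume that $F$ contains the constant $1$, at the cost
of replacing $\Lambda$ by $C\Lambda$. To see this, let
$v=\vc(\F,t)$, and split any set of $2v+2$ points into two halves.
Each half carries a nonzero signed measure $a$ with
$\sup_F|\int f\,da|<\frac t2\|a\|_1$. A nontrivial combination of
the two measures has total mass zero and satisfies the same
inequality. So the enlarged hull has dimension at most $2v+1$ for
$t\le2$, and dimension $0$ for $t>2$.

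Let $u_i=(f(X_i))_{f\in F}$, viewed in $\R^F$ with the maximum
norm, and let $\bar u=\E u_i$. Now $d$ denotes the optimal expected
distance in this norm, and $\lesssim$ hides constants depending
only on $p$.

{\em A Poisson sample.} Let $\lambda>0$, let $N_j$ be Poisson with
mean $2^j\lambda$, and let $a_j=2^{-j}$, $b_j=(2^{-j}-4^{-j})^{1/2}$.
With independent ingredients, put
$$
 S_j=\sum_{i\le N_j}(a_j+b_j\e_i)u_i-\lambda\bar u .
$$
By thinning, $S_j$ has the law of
$\sum_{i\le N_{j+1}}\delta_i(a_j+b_j\e_i)u_i-\lambda\bar u$, with
$\delta_i$ as before. The multipliers $\delta_i(a_j+b_j\e_i)$ and
$a_{j+1}+b_{j+1}\e_i$ both have mean $a_{j+1}$ and variance
$b_{j+1}^2$. After standardization both are bounded by $3$.
Conditionally on $N_{j+1}$ and the sample, Theorem \ref{main}
compares each with Gaussian multipliers. Thus
$$
 d(S_j,S_{j+1})\lesssim2^{-j/2}\Lambda(2^{j+1}\lambda)^\alpha .
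$$
By the finite dimensional central limit theorem,
$d(S_j,\sqrt\lambda\,W)\to0$, where $W$ is centered Gaussian with
covariance $\E u_iu_i^T$. Since $\alpha<1/2$,
\begin{equation} \label{poisson}
 d(S_0,\sqrt\lambda\,W)\lesssim\Lambda\lambda^\alpha .
\end{equation}
The case $\lambda=1$ shows that $\E\|W\|\lesssim\Lambda$.

{\em A sample of fixed size.} Put $U_m=\sum_{i\le m}(u_i-\bar u)$
and $e_m=d(U_m,\sqrt m\,G_P)$. Let $\chi=W(1)$ be the coordinate of
$W$ at the constant function. Then $G=W-\chi\bar u$ has the law of
$G_P$ and is independent of $\chi$. Take $\lambda=n/2$ and write
$N=N_0$. The coupling in \eqref{poisson} gives
$$
 \E\|U_N-\sqrt\lambda\,G\|+\E|N-\lambda-\sqrt\lambda\,\chi|
 \lesssim\Lambda n^\alpha .
$$
Let $R$ be the integer in $[0,3n/4]$ nearest to
$\lambda-\sqrt\lambda\,\chi$. Its expected distance from that
number is at most $C$, so $\E|N+R-n|\lesssim\Lambda n^\alpha$.

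Take a fresh independent sample, with centered sums $U'_m$. Given
everything chosen before it, couple $U'_R$ optimally with
$\sqrt R\,G'$, where $G'$ has the law of $G_P$. Then $G'$ is
independent of $(G,R)$. Hence
$\sqrt\lambda\,G+\sqrt R\,G'=\sqrt{\lambda+R}\,G''$, where $G''$ has
the law of $G_P$ and is independent of $R$. Moreover
$\E|\sqrt{\lambda+R}-\sqrt n|\le C$.

On the other side, $U_N+U'_{(n-N)_+}$ has the law of
$U_{\max(n,N)}$, and $\E(N-n)_+\le C$. Replacing $U'_{(n-N)_+}$ by
$U'_R$ costs at most $2|N+R-n|$. Collecting the errors,
$$
 e_n\le C_p\Lambda n^\alpha+\max_{m\le3n/4}e_m .
$$
Iteration gives $e_n\lesssim\Lambda n^\alpha$. Divide by $\sqrt n$.
\qed

For example, let $F$ be the class of convex $1$-Lipschitz functions
from $[0,1]^3$ to $[-1,1]$, or rather a countable subclass dense in
the uniform norm. Bronshtein's entropy bound \cite{Br} gives
$\vc(\F,t)\le Ct^{-3/2}$. Conversely, one can add or omit bumps of
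height $t$ and width $C\sqrt t$ on a fixed strongly convex
quadratic, so this order is attained. Therefore $\Delta_n(F)$ is of
exact order $n^{-1/6}$.

We end with discrepancy. If $\F$ $t$-shatters $k$ points, then
every choice of signs on them has
$\sup_F|\sum\pm f(\omega_i)|\ge tk/2$. So any bound on discrepancy
is a bound on the shattering dimension of the hull, and our
theorems give the following.

\begin{corollary}
Let $F$ be a countable class of measurable functions bounded by
$1$, let $\Lambda\ge1$ and $0<\alpha\le1/2$. Assume that any $k$
points admit signs with
$\sup_F|\sum\pm f(\omega_i)|\le\Lambda k^\alpha$. Then
$W_n(F)\le\alpha^{-C}\Lambda n^\alpha$. If $\alpha<1/2$, then also
$\Delta_n(F)\le C_\alpha\Lambda n^{\alpha-1/2}$.
\end{corollary}

Thus a polynomial bound on what the best signs achieve also bounds
the error of Gaussian approximation for random signs. For instance,
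let $A$ be an $n\times n$ matrix with entries in $[-1,1]$. By
Spencer's theorem \cite{Sp}, any $k$ of its columns have
discrepancy at most $C\sqrt{k\log(2n/k)}\le Cn^{1/4}k^{1/4}$. Hence
some coupling has $\E\|A(\e-g)\|_\infty\le C\sqrt n$, although
$\E\|A\e\|_\infty$ can be of order $\sqrt{n\log n}$.

\medskip
\noindent{\bf Remarks.}\ \ 1. The constant in Theorem \ref{main}
must grow as $\alpha\to0$. For the indicators of half-lines, $D_n$
is bounded, while $W_n$ is of order $\log n$ by \cite{KMT}. We do
not know whether the error is always at most
$C\int_0^\infty\vc(K,t)\,dt$, which would cover this case sharply.

2. Our bounds are in expectation. Unlike the dyadic construction,
the proof does not provide exponential tails.

{\small
\begin{thebibliography}{ALST}
\bibitem[ALST]{ALST} J. Abernethy, C. Lee, A. Sinha, A. Tewari,
 {\em Online linear optimization via smoothing}, COLT 2014.
\bibitem[Be]{Be} J. Beck, {\em Lower bounds on the approximation of
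 the multivariate empirical process}, Z. Wahrsch. Verw. Gebiete 70
 (1985), 289--306.
\bibitem[BM]{BM} P. Berthet, D. Mason, {\em Revisiting two strong
 approximation results of Dudley and Philipp}, IMS Lecture Notes
 Monogr. Ser. 51 (2006), 155--172.
\bibitem[Br]{Br} E. Bronshtein, {\em $\e$-entropy of convex sets and
 functions}, Siberian Math. J. 17 (1976).
\bibitem[CMU]{CMU} M. Cattaneo, R. Masini, W. Underwood,
 {\em Higher-order Yurinskii coupling}, arXiv:2611.41795.
\bibitem[CY]{CY} M. Cattaneo, R. Yu, {\em Strong approximations for
 empirical processes indexed by Lipschitz functions},
 arXiv:2406.04191.
\bibitem[Ch]{Ch} S. Chatterjee, {\em A new approach to strong
 embeddings}, Probab. Theory Related Fields 152 (2012).
\bibitem[DP]{DP} R. Dudley, W. Philipp, {\em Invariance principles
 for sums of Banach space valued random elements and empirical
 processes}, Z. Wahrsch. Verw. Gebiete 62 (1983).
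\bibitem[El]{El} R. Eldan, {\em Gaussian-width gradient complexity,
 reverse log-Sobolev inequalities and nonlinear large deviations},
 Geom. Funct. Anal. 28 (2018).
\bibitem[EMZ]{EMZ} R. Eldan, D. Mikulincer, A. Zhai, {\em The CLT in
 high dimensions: quantitative bounds via martingale embedding},
 Ann. Probab. 48 (2020).
\bibitem[E]{E} J. Elton, {\em Sign-embeddings of $\ell_1^n$}, Trans.
 Amer. Math. Soc. 279 (1983).
\bibitem[Ko]{Ko} V. Koltchinskii, {\em Koml\'os--Major--Tusn\'ady
 approximation for the general empirical process and Haar
 expansions of classes of functions}, J. Theoret. Probab. 7 (1994).
\bibitem[KMT]{KMT} J. Koml\'os, P. Major, G. Tusn\'ady, {\em An
 approximation of partial sums of independent RV's, and the sample
 DF. I}, Z. Wahrsch. Verw. Gebiete 32 (1975).
\bibitem[LNP]{LNP} M. Ledoux, I. Nourdin, G. Peccati, {\em Stein's
 method, logarithmic Sobolev and transport inequalities}, Geom.
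 Funct. Anal. 25 (2015).
\bibitem[LT]{LT} M. Ledoux, M. Talagrand, {\em Probability in Banach
 Spaces}, Springer, 1991.
\bibitem[LRS]{LRS} T. Liang, A. Rakhlin, K. Sridharan, {\em Learning
 with square loss: localization through offset Rademacher
 complexity}, COLT 2015.
\bibitem[Ma]{Ma} P. Massart, {\em Strong approximation for
 multivariate empirical and related processes, via KMT
 constructions}, Ann. Probab. 17 (1989).
\bibitem[MV]{MV} S. Mendelson, R. Vershynin, {\em Entropy and the
 combinatorial dimension}, Invent. Math. 152 (2003).
\bibitem[Pi]{Pi} G. Pisier, {\em The Volume of Convex Bodies and
 Banach Space Geometry}, Cambridge University Press, 1989.
\bibitem[Ri]{Ri} E. Rio, {\em Local invariance principles and their
 application to density estimation}, Probab. Theory Related Fields
 98 (1994).
\bibitem[RV]{RV} M. Rudelson, R. Vershynin, {\em Combinatorics of
 random processes and sections of convex bodies}, Ann. of Math. 164
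 (2006); arXiv:math/0404192.
\bibitem[Sp]{Sp} J. Spencer, {\em Six standard deviations suffice},
 Trans. Amer. Math. Soc. 289 (1985).
\bibitem[Vi]{Vi} R. Vitale, {\em The Wills functional and Gaussian
 processes}, Ann. Probab. 24 (1996).
\bibitem[Z]{Z} A. Zhai, {\em A high-dimensional CLT in $W_2$ distance
 with near optimal convergence rate}, Probab. Theory Related Fields
 170 (2018).
\end{thebibliography}}

\end{document}
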